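# Order-Optimal Efficient Hashing of Gaussian Pairs via Spherical Cubes and Hamming Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash code is called efficient if its bits are unbiased and independent. For such codes, Sohn, Kim, and Kim showed that maximizing the recall summed over all thresholds amounts to minimizing the expected Hamming distance between similar points. They solved this problem for projection-based hash functions when the data are Gaussian and similar points differ by independent Gaussian noise. In the same model, we determine the optimum over all measurable efficient codes up to a universal constant factor, for every dimension $d$, code length $k$, and pair of positive definite covariances. The result characterizes when their method is within a constant factor of optimal. It also shows that quantizing the coordinates separately can lose an unbounded factor. For example, for standard Gaussian data, $k\ge d$, and sufficiently small isotropic noise $\sigma$, the optimum has order $\sigma d2^{k/d}/\sqrt{\min\{d,\log_2(2k/d)\}}$, while the best coordinatewise code has order $\sigma d2^{k/d}$. The lower bound holds even if queries use a different hash function.

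## Introduction

Hashing methods for nearest neighbor search retrieve the points whose binary codes lie close to the code of a query. Weiss, Torralba, and Fergus (2008) proposed to minimize the Hamming distance between similar points while keeping the bits unbiased and independent. Sohn, Kim, and Kim (2016) connected this problem to precision and recall. The constraint fixes the rate at which unrelated points are retrieved, and the recall summed over all thresholds equals $k+1$ minus the expected Hamming distance. Their uncorrelated component analysis hashing (UCAH) is optimal among efficient projection-based hash functions in a Gaussian model. We ask how much better an arbitrary hash function can be.

**Separable hash functions:** UCAH takes one bit from each of the $k$ least noisy whitened coordinates. Spectral hashing and transform coding (Brandt 2010) may take several bits from a good coordinate. In all these methods, each bit depends on a single coordinate.

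**Codebook-based hash functions:** K-means hashing (He, Wen, and Sun 2013) and polysemous codes (Douze, Jégou, and Perronnin 2016) quantize several coordinates jointly and seek labels under which neighboring cells have nearby codes. The labels are found by local optimization.

**Lower bounds:** The inequality of Borell (1985), applied to each bit, shows that UCAH is optimal if its $k$ coordinates are equally noisy. This argument sees only the best coordinate and makes no use of independence. Other work bounds the probability that two labels agree exactly (Bogdanov and Mossel 2011; Lu 2026) or the total boundary of a partition (Schechtman 2011). Such bounds count a disagreement once, however many bits change.

To our knowledge, the optimal order of the Hamming distance was not known, even for isotropic noise with $k\gg d$. We determine it in two steps. We first prove a lower bound by applying Borell's inequality conditionally on a much noisier observation (**Step 1**). We then construct an exactly efficient code that matches the bound (**Step 2**). The construction combines the spherical cubes of Kindler et al. (2008) with the matrix embedding technique of steganography (Crandall 1998; Westfeld 2001).

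## Formulation

### Problem Formulation

In the model of Sohn, Kim, and Kim (2016), a data point has law $\mathcal N(0,\mathbf K)$, and a similar point is obtained by adding independent $\mathcal N(0,\mathbf K_s)$ noise. We assume that both matrices are positive definite. After an invertible linear change of variables, a similar pair is

$$X\sim\mathcal N(0,I_d),\qquad Y_j=X_j+\sigma_jZ_j,\qquad 0<\sigma_1\le\dots\le\sigma_d,$$

where $Z$ is an independent standard Gaussian vector and the $\sigma_j^2$ are the eigenvalues of $\mathbf K^{-1}\mathbf K_s$.

A measurable map $\Phi:\mathbb R^d\to\{0,1\}^k$ is *efficient* if $\Phi(X)$ is uniform. For any measurable query encoder $\Psi:\mathbb R^d\to\{0,1\}^k$, put

$$D(\Phi,\Psi)=E\,d_H(\Phi(X),\Psi(Y)),\qquad D^*=\inf_{\Phi\text{ efficient}}D(\Phi,\Phi).$$

The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### Formulation of the Optimal Distance

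A *digit* is a pair $a=(j,b)$ with $1\le j\le d$ and $b\in\{0,1,2,\dots\}$. It stands for the $(b+1)$-st binary digit of the quantile of $X_j$, and its *price* is $c_a=2^b\sigma_j$. Let $\mathcal S$ consist of the $k$ cheapest digits, with ties broken arbitrarily, and let $c_{\max}$ be the largest price in $\mathcal S$. Define

$$\lambda=\min\{1,c_{\max}\},\qquad N(\tau)=\#\{a\in\mathcal S:c_a\ge\tau/2\},$$

$$n=N(\lambda),\qquad m=\log_2(2k/n).$$

Thus $n$ counts the expensive digits, $1\le n\le k$, and $m\ge1$. Finally, let

$$A=\frac1m\sum_{a\in\mathcal S}\min\{1,\sqrt m\,c_a\},\qquad B=\min\{1,\lambda\sqrt n\}.$$

**Theorem 1.** *For all $d,k\ge1$ and all $0<\sigma_1\le\dots\le\sigma_d$, we have $D^*\asymp A+B$. More precisely:*

*(i) Every efficient $\Phi$ and every $\Psi$ satisfy $D(\Phi,\Psi)\ge10^{-5}(A+B)$.*

*(ii) Some efficient $\Phi$ satisfies $D(\Phi,\Phi)\le280(A+B)$.*

In particular, asymmetric hashing (Neyshabur et al. 2013) gains at most a constant factor in this problem. Both parts use the following count.

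**Lemma 2.** *The digits in $\mathcal S$ involve at most $n$ coordinates. Hence, for any $t>0$, at most $n$ of these digits have price in $(t/2,t]$, and those of price at most $t$ have total price at most $2nt$. Moreover,*

$$\frac{n\lambda}{2m}\le A\le\sum_{a\in\mathcal S}\min\{1,c_a\}\le2n\lambda.\tag{1}$$

*Proof.* Suppose that coordinate $j$ has a digit in $\mathcal S$. If $\sigma_j\ge\lambda$, that digit is counted by $n$. Otherwise $j$ has a digit with price in $[\lambda/2,\lambda)$. This price is below $c_{\max}$, so the digit lies in $\mathcal S$ and is counted by $n$. The next two claims follow because the prices of one coordinate form a geometric sequence of ratio 2.

Each of the $n$ expensive digits contributes at least $\lambda/(2m)$ to $A$ and has $\min\{1,c_a\}\le\lambda$. The remaining digits have total price at most $n\lambda$. This gives Eq. 1. □

## Lower Bound

Fix an efficient $\Phi$ and a scale $0<\tau\le\lambda$. Put $L=4/\tau$ and introduce the noisier observation

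$$V_j=Y_j+\sqrt{L^2-1}\,\sigma_jZ'_j,$$

where $Z'$ is a further independent standard Gaussian vector. Then $V_j-X_j$ has variance $L^2\sigma_j^2$.

We use two classical results. Let $(G,G')$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian, with correlations $\rho_j\ge0$.

- **Hypercontractivity** (Nelson 1973): If all $\rho_j^2\le1/2$ and $f\ge0$, then $E\big[E[f(G)\mid G']^2\big]\le\big(E f(G)^{3/2}\big)^{4/3}$.
- **Borell's inequality** (Borell 1985): If all $\rho_j$ are equal, then among sets $C,C'$ of given Gaussian measures, $P[G\in C,G'\in C']$ is maximized by half-spaces $\{x_1>t\}$ and $\{x_1>t'\}$.

### Step 1: Uncertainty of the Code

We first show that $V$ leaves the code uncertain. The division into clean and noisy coordinates resembles the Gaussian information bottleneck (Chechik et al. 2005), and the use of hypercontractivity follows Bogdanov and Mossel (2011).

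**Lemma 3.** *Let $p_z=P[\Phi(X)=z\mid V]$. Then $E\sum_zp_z^2\le2^{-N(\tau)/3}$.*

*Proof.* Let $b_j$ be the number of digits of coordinate $j$ with price below $\tau/2=2/L$. All these digits lie in $\mathcal S$, so

$$\sum_jb_j=k-N(\tau),\qquad 2^{b_j}\ge\frac2{L\sigma_j}.$$

The correlation of $X_j$ and $V_j$ is $\rho_j=(1+L^2\sigma_j^2)^{-1/2}$. Let $\ell_j$ be the density of their joint law with respect to the product of their marginals. Then

$$\ln\ell_j(X_j,V_j)=-\tfrac12\ln(1-\rho_j^2)+\tfrac12(\xi^2-\eta^2),$$

where $\xi=\rho_jV_j$ and $\eta=(V_j-X_j)/(L\sigma_j)$ are standard normals with correlation $\sqrt{1-\rho_j^2}$. Since $\xi-\eta$ and $\xi+\eta$ are independent, the last term is $\rho_j$ times a product of two independent standard normals. Therefore

$$E\,\ell_j(X_j,V_j)^{1/3}=(1-\rho_j^2)^{-1/6}(1-\rho_j^2/9)^{-1/2}.$$

Let $J=\{j:L\sigma_j<1\}$. For $j\in J$, we have $(1-\rho_j^2)^{-1}\le2(L\sigma_j)^{-2}\le4^{b_j}/2$. Since $(9/8)^3<2$, the last display is then at most $2^{b_j/3}$.

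Put $\ell=\prod_{j\in J}\ell_j$ and $q_z(v)=P[\Phi(X)=z\mid V_J=v]$. Efficiency gives

$$q_z(v)=2^{-k}E[\ell(X_J,v)\mid\Phi(X)=z].$$

By Jensen's inequality, $\sum_zq_z(v)^{4/3}\le2^{-k/3}E\,\ell(X_J,v)^{4/3}$. Integrating $v$ against the law of $V_J$ yields

$$E\sum_zq_z(V_J)^{4/3}\le2^{-k/3}E\,\ell(X_J,V_J)^{1/3}\le2^{-N(\tau)/3}.\tag{2}$$

Now condition on $V_J$, and let $f_z=P[\Phi(X)=z\mid V_J,X_{J^c}]\in[0,1]$. We have $p_z=E[f_z\mid V]$, and $\rho_j^2\le1/2$ for $j\notin J$. Hypercontractivity gives

$$E[p_z^2\mid V_J]\le E[f_z^{3/2}\mid V_J]^{4/3}\le q_z(V_J)^{4/3}.$$

Summing over $z$ and applying Eq. 2 completes the proof. □

### Step 1: From Uncertainty to Bit Errors

Next, uncertainty given $V$ forces errors given $Y$. The following lemma is a finite-noise analogue of the local isoperimetric inequality of Bakry and Ledoux (1996). Define the nonincreasing function

$$w(p)=\min\{1,L^{-1}\sqrt{\ln(1/p)}\},\qquad w(0)=1.$$

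**Lemma 4.** *Let $f,g:\mathbb R^d\to\{0,1\}$ be measurable, and let $\beta$ be the smaller of $P[f(X)=0\mid V]$ and $P[f(X)=1\mid V]$. Then*

$$P[f(X)\ne g(Y)\mid V]\ge\beta\,w(\beta)/20.$$

*Proof.* Condition on $V$. The pairs $(X_j,Y_j)$ are independent and Gaussian, with correlations $r_j\ge0$ satisfying

$$1-r_j^2=\frac{\operatorname{Var}(X_j\mid Y_j)}{\operatorname{Var}(X_j\mid V_j)}=\frac{1+L^2\sigma_j^2}{L^2(1+\sigma_j^2)}\ge L^{-2}.$$

Put $\varepsilon=1/L$ and $r=\sqrt{1-\varepsilon^2}$. After standardization, $Y$ can be generated from an $r$-correlated copy of $X$ and independent noise. By conditioning on that noise, we may assume that every $r_j$ equals $r$. Complementing $f$ and $g$ if necessary, we may also assume that $f=1$ has probability $\beta$. The case $\beta=0$ is trivial.

Let $\xi,\zeta$ be independent standard normals, let $\eta=r\xi+\varepsilon\zeta$, and choose $t\ge0$ with $P[\xi>t]=\beta$. By Borell's inequality, our error probability is at least the least possible error in predicting the event $\xi>t$ from $\eta$. The best predictor is the event $r\eta>t$. It fails whenever $t<\xi\le t+\varepsilon$ and $\zeta\le-1$. Hence the error is at least $0.15\,P[t<\xi\le t+\varepsilon]$.

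The normal hazard rate $\kappa$ is increasing, with $\kappa(t)\ge t$ and $\kappa(0)^2=2/\pi$. Thus

$$\ln(1/\beta)=\ln2+\int_0^t\kappa\le\ln2+\kappa(t)^2\le\tfrac94\kappa(t)^2,$$

so $\varepsilon\kappa(t)\ge\frac23w(\beta)$. Using $1-e^{-u}\ge u/2$ on $[0,1]$, we get

$$P[t<\xi\le t+\varepsilon]\ge\beta(1-e^{-\varepsilon\kappa(t)})\ge\beta w(\beta)/3.\qquad\square$$

*Proof of Theorem 1(i).* Write $D=D(\Phi,\Psi)$. We apply the two lemmas at two scales.

**The term $A$.** Take $\tau=\min\{\lambda,m^{-1/2}\}=\min\{c_{\max},m^{-1/2}\}$ and $N=N(\tau)$. Then $N\ge n$ and $L\ge4\sqrt m$. Each of the $N$ digits of price at least $\tau/2$ contributes at most $\tau/\sqrt m$ to $A$. By Lemma 2, the other digits have total price at most $n\tau$. Hence

$$A\le2\tau N/\sqrt m.\tag{3}$$

Let $\beta_i$ be the quantity in Lemma 4 for the $i$-th bit of $\Phi$. A bit with minority probability $\beta$ has entropy at most $\beta\ln(e/\beta)$ nats. Subadditivity of entropy, Jensen's inequality, and Lemma 3 give

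$$\sum_{i=1}^kE\,\beta_i\ln\frac e{\beta_i}\ge H(\Phi(X)\mid V)\ge-\ln E\sum_zp_z^2\ge0.23N.$$

Since $k=n2^{m-1}$ and $m\ge1$, the terms with $\beta_i<e^{-9m}$ contribute at most

$$n2^{m-1}(9m+1)e^{-9m}\le0.01N.$$

If $e^{-9m}\le\beta\le1/2$, then $\sqrt{\ln(1/\beta)}\le3\sqrt m\le L$, and so

$$\beta\ln(e/\beta)\le3\beta\ln(1/\beta)\le9L\sqrt m\,\beta w(\beta).$$

Consequently $\sum_iE\,\beta_iw(\beta_i)\ge N/(45L\sqrt m)$. Applying Lemma 4 to each bit and then Eq. 3, we obtain

$$D\ge\frac{\tau N}{3600\sqrt m}\ge\frac A{7200}.$$

**The term $B$.** Now take $\tau=\lambda$, and put $p_*=p_{\Phi(X)}$. Apply Lemma 4 to the indicators of $\Phi=z$ and $\Psi=z$. When the codes differ, exactly two of these pairs of indicators disagree. Since $p(1-p)\le\min\{p,1-p\}\le p$,

$$D\ge P[\Phi(X)\ne\Psi(Y)]\ge\frac1{40}E\sum_zp_z(1-p_z)w(p_z)=\frac1{40}E[(1-p_*)w(p_*)].$$

Lemma 3 gives $Ep_*\le2^{-n/3}$. By Markov's inequality, $p_*\le2^{-n/6}$ with probability at least $1-2^{-1/6}>0.1$. On this event, $1-p_*>0.1$ and $w(p_*)\ge B/12$. Hence $D\ge B/48000$.

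Together, the two bounds give $A+B\le55200\,D$. □

## Proposed Method

The construction saves in two ways. Joint rounding makes a group of $s$ digits of price $c$ change with probability $O(c\sqrt s)$, compared with the bound $O(cs)$ for separate rounding. Relabeling then makes any change of the group cost at most two bits. Both operations preserve efficiency exactly.

### Step 2: Rounding Groups of Digits

The next lemma is due to Kindler et al. (2008), who built on Raz (2008). We include a proof because we need the periodicity of the rounding.

**Lemma 5.** *For each $s\ge1$, there is a random measurable map $R:\mathbb R^s\to\mathbb Z^s$ such that every realization satisfies $R(v+z)=R(v)+z$ for $z\in\mathbb Z^s$, and*

$$P[R(v)\ne R(v')]\le2\pi\|v-v'\|_2\quad\text{for all }v,v'.$$

*Proof.* Let $F(u)=\prod_i2\sin^2(\pi u_i)$ on $[0,1]^s$, and let $F=0$ elsewhere. Draw independent uniform trials $(\omega_t,h_t)\in[0,1)^s\times[0,2^s]$. Trial $t$ accepts $v$ if $h_t<F(v-\omega_t-\lfloor v-\omega_t\rfloor)$. Set $R(v)=\lfloor v-\omega_t\rfloor$ for the first accepting trial, and $R(v)=\lfloor v\rfloor$ if there is none. Periodicity is immediate.

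Let $\delta=\frac12\|F(v-\cdot)-F(v'-\cdot)\|_1$. A trial accepts a given point with probability $2^{-s}$. It accepts both $v$ and $v'$, with equal floors, with probability $2^{-s}(1-\delta)$. It therefore accepts at least one of them with probability at most $2^{-s}(1+\delta)$. Considering the first such trial gives

$$P[R(v)\ne R(v')]\le1-\frac{1-\delta}{1+\delta}\le2\delta.$$

The function $\sqrt F$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each of norm $\pi$. By the Cauchy–Schwarz inequality,

$$\delta\le\|\sqrt F(v-\cdot)-\sqrt F(v'-\cdot)\|_2\le\pi\|v-v'\|_2.\qquad\square$$

Let $\Gamma$ be the standard normal distribution function, and put $v_a(x)=2^{b+1}\Gamma(x_j)$ for $a=(j,b)$. Given $\tau>0$, define the *shells*

$$\mathcal S_l=\{a\in\mathcal S:\tau2^{-l-1}<c_a\le\tau2^{-l}\},\qquad l\in\mathbb Z.$$

A shell contains at most one digit of each coordinate. Partition each shell into *groups*. For each group $g$, draw a map $R_g$ from Lemma 5, independently of the data, and define the word

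$$W_g(x)=R_g\big((v_a(x))_{a\in g}\big)\bmod2\ \in\{0,1\}^g.$$

The partitions used in different shells need not be nested. The words are nevertheless independent.

**Lemma 6.** *For every realization of the maps $R_g$, the concatenation of the words $W_g(X)$ is uniform on $\{0,1\}^k$. Averaged over the maps and the data,*

$$P[W_g(X)\ne W_g(Y)]\le6\Big(\sum_{a\in g}c_a^2\Big)^{1/2}.$$

*Proof.* The vector $u=(\Gamma(X_j))_j$ is uniform on the torus $(\mathbb R/\mathbb Z)^d$. Every word is a well-defined function on this torus, because $2^{b+1}$ is even. Order the groups by shell, from expensive to cheap.

Fix a group $g$ and $z\in\{0,1\}^g$. For each $a=(j,b)\in g$, translate $u_j$ by $z_a2^{-b-1}$. This preserves the law of $u$ and adds $z$ to $W_g$. Any digit $(j,b')$ of the same coordinate in an earlier group has $b'>b$, so its argument moves by an even integer. All earlier words are therefore unchanged. It follows that $W_g$ is uniform conditionally on the earlier words, which proves the first claim.

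Since $\Gamma$ is $(2\pi)^{-1/2}$-Lipschitz, $E(v_a(X)-v_a(Y))^2\le2c_a^2/\pi$. Lemma 5 and Jensen's inequality give the second claim, with constant $\sqrt{8\pi}<6$. □

### Step 2: Labeling the Cells

Matrix embedding stores a short word in the syndrome of a longer one. We need a bijective version that is also stable in its remaining input. We obtain it from a basis of the Hamming code consisting of words of weight three.

**Lemma 7.** *For $s\ge1$ and $q=2^s-1$, there is a bijection $\Pi:\{0,1\}^s\times\{0,1\}^{q-s}\to\{0,1\}^q$ with*

$$d_H(\Pi(z,y),\Pi(z',y'))\le2\cdot\mathbf 1[z\ne z']+3\,d_H(y,y').$$

*Proof.* Index the standard basis $\mathbf e_u$ of $\mathbb F_2^q$ by the nonzero $u\in\mathbb F_2^s$, and put $\mathbf e_0=0$. For each of the $q-s$ vectors $u$ of weight at least two, write $u=u'+u''$ with disjoint nonempty supports. Set

$$\mathbf h_u=\mathbf e_u+\mathbf e_{u'}+\mathbf e_{u''},\qquad \Pi(z,y)=\mathbf e_z+\sum_uy_u\mathbf h_u.$$

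The distance bound follows at once. The linear map that sends each $\mathbf e_u$ to $u$ annihilates every $\mathbf h_u$, so it recovers $z$. The $\mathbf h_u$ are linearly independent: in any nonempty sum, the coordinate of an index of largest weight survives. Thus $y$ can also be recovered, and $\Pi$ is a bijection. □

### Step 2: Determining the Groups

*Proof of Theorem 1(ii).* Let $s=\lfloor m/2\rfloor$ if $m\ge8$, and $s=1$ otherwise. Then $m/8\le s\le m$. Put

$$\mu=\min\{n,m\},\qquad\tau=\min\{\lambda,\mu^{-1/2}\}=\min\{c_{\max},\mu^{-1/2}\}.$$

Note that $\tau\ge\lambda/m$. We divide $\mathcal S$ into three classes, and collect the first two into *packets* of at most $s$ digits.

- **Noisy digits** have $c_a>\tau$. Each is its own group. We collect them into as few packets as possible.
- **Middle digits** have $\lambda/m<c_a\le\tau$. In each shell, we split them into full groups of size $s$ and at most one shorter group. Each group is a packet.
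- **Stable digits** have $c_a\le\lambda/m$. Each is its own group.

Compute the words of Lemma 6, which provide one bit per digit. To each packet of size $s'$, assign $2^{s'}-1-s'$ stable digits of its own. Apply Lemma 7 with the packet's bits as $z$ and the assigned bits as $y$. Output any unassigned stable bits unchanged.

There are enough stable digits provided that $\sum_{\text{packets}}(2^{s'}-1)\le k$. This is clear when $s=1$. When $m\ge8$, Lemma 2 bounds the number $T$ of noisy and middle digits by $n(1+\log_2m)$. The sum is then at most

$$T2^s\le n(1+\log_2m)2^{m/2}\le n2^{m-1}=k.\tag{4}$$

The relabeling is a bijection of $\{0,1\}^k$, so every realization of the resulting code $\Phi$ is efficient. A changed packet costs at most two output bits, and a changed stable bit costs at most three. We bound the expected cost in four parts.

**Stable digits.** By Lemmas 2 and 6 and Eq. 1, their cost is at most $18\cdot2n\lambda/m\le72A$.

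**Noisy packets.** If there are any, then $\tau=\mu^{-1/2}$. Each noisy digit therefore contributes $1/m$ to $A$, so there are at most $mA$ of them. Also $\lambda\ge\tau\ge n^{-1/2}$, so $B=1$. The cost is at most $2(mA/s+1)\le16A+2B$.

**Full middle groups.** If there are any, then $n\ge s$ by Lemma 2. Hence $\mu\ge s$, and every middle price is at most $s^{-1/2}$. Prices within a group differ by at most a factor of two, so a full group $g$ satisfies

$$\Big(\sum_{a\in g}c_a^2\Big)^{1/2}\le\frac2s\sum_{a\in g}\sqrt s\,c_a\le\frac{16}m\sum_{a\in g}\min\{1,\sqrt m\,c_a\}.$$

By Lemma 6, the total cost is at most $192A$.

**Short middle groups.** There is at most one in each shell with $l\ge0$, and it has at most $\mu$ digits. The total cost is at most

$$12\sum_{l\ge0}\sqrt\mu\,\tau2^{-l}=24\sqrt\mu\,\tau\le24B.$$

The average of $D(\Phi,\Phi)$ over the maps $R_g$ is thus at most $280A+26B$. Some realization does at least as well. □

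**Computation time** The code uses at most $n$ projections of the input. A group of size $s'$ needs $2^{s'}$ rounding trials on average. By Eq. 4, the random construction encodes any fixed point in $O(k)$ expected further operations, counting real arithmetic, floors, sines, and $\Gamma$ at unit cost.

## Discussion

### Comparison with UCAH

For $k\le d$, UCAH outputs the signs of $X_1,\dots,X_k$. Its expected Hamming distance is $D_{\rm UCA}=\frac1\pi\sum_{j\le k}\arctan\sigma_j$.

**Corollary 8.** *Let $k\le d$ and $Q=D_{\rm UCA}/(n\lambda)$. Then*

$$Q\lesssim D_{\rm UCA}/D^*\lesssim Q\log_2(2+8Q).$$

*Thus UCAH is within a constant factor of optimal on a family of instances if and only if $Q$ is bounded on that family.*

*Proof.* Theorem 1 and Eq. 1 give $n\lambda/m\lesssim D^*\lesssim n\lambda$. By Lemma 2, at most $n$ coordinates have $\sigma_j<\lambda$. Hence $D_{\rm UCA}\ge(k-n)\lambda/4$, which gives $m\le\log_2(2+8Q)$. □

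Consider a power law $\sigma_j=\varepsilon j^\alpha$ with $\alpha>0$, and put $t=k/(2+4\alpha)$. The number of digits cheaper than $\varepsilon t^\alpha$ is at most $\sum_{j<t}(1+\alpha\log_2(t/j))\le k/2$. Since $D_{\rm UCA}\le\frac k2\min\{1,\sigma_k\}$, Eq. 1 gives $Q\le2(2+4\alpha)^\alpha$. So no efficient code beats UCAH by more than a factor depending on $\alpha$.

Geometric spectra behave differently. Take $d=k=r(r+1)/2$ and $\sigma_j=2^{j-k}$. Then $\lambda=2^{r-k}$ and $n=2r-1$. Hence $D^*\le2^{-k+O(\sqrt k)}$, whereas $D_{\rm UCA}\ge1/4$.

### Comparison with Other Separable Methods

Call a code *separable* if each bit depends on just one coordinate $x_j$. Even the best bit allocation with the best scalar quantizers can lose an unbounded factor.

**Corollary 9.** *Suppose that $c_{\max}\le1/\log_2(2k)$. Let $D_{\rm sep}$ be the infimum of $D(\Phi,\Phi)$ over separable efficient codes. Then*

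$$D_{\rm sep}\asymp n\lambda,\qquad D^*\asymp\frac{n\lambda}{\sqrt{\min\{n,m\}}}.$$

*In particular, if all $\sigma_j=\sigma$, $k\ge d$, and $\sigma2^{k/d}\le1/\log_2(2k)$, then*

$$D_{\rm sep}\asymp\sigma d2^{k/d},\qquad D^*\asymp\frac{\sigma d2^{k/d}}{\sqrt{\min\{d,\log_2(2k/d)\}}}.$$

*Proof.* The hypothesis gives $\sqrt m\,c_{\max}\le1$, so $A\asymp n\lambda/\sqrt m$. If $n\le m$, then $B=\lambda\sqrt n\ge n\lambda/\sqrt m$. If $n>m$, then $B\le n\lambda/\sqrt m$. This proves the formula for $D^*$.

Lemma 6 with singleton groups gives $D_{\rm sep}\le12n\lambda$. Conversely, suppose that a separable efficient code takes $k_j\ge1$ bits from coordinate $j$. Apply Theorem 1(i) to that coordinate, whose selected digits are $(j,0),\dots,(j,k_j-1)$. Its term $B$ is at least half the sum of their prices that are at most 1. Each price above 1 contributes at least $1/\log_2(2k)\ge\lambda$ to its term $A$. Summing over $j$, the distance is at least a constant times $\sum_a\min\{\lambda,c_a\}$, taken over $k$ distinct digits. This sum is smallest for $\mathcal S$, where it is at least $n\lambda/2$.

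In the isotropic case, $\lambda=2^{\lceil k/d\rceil-1}\sigma$ and $d\le n\le2d$. □

### Limitations

Our constants are large and have not been optimized. The gain in Corollary 9 grows slowly, so it does not establish an advantage at practical code lengths. The results concern the expected Hamming distance, rather than recall at each individual threshold. The lower bound also relies on full independence of the bits, and we do not claim it for codes whose bits are merely uncorrelated.

## Conclusion

For Gaussian data with additive Gaussian noise, we have determined the least expected Hamming distance of an efficient hash code up to a universal constant. The formula identifies the spectra on which UCAH is optimal up to a constant factor. At low noise, it also gives the order of the gain from quantizing coordinates jointly. Finding the sharp constants remains open.
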